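# A Sharp Tolerance Threshold for Hölder Continuity of Approximate Solutions to Strongly Cross-Monotone Vector Quasiequilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex vector quasiequilibrium problems on a bounded closed convex subset of a reflexive Banach space. The constraint set is $\ell$-Lipschitz in the state for the Hausdorff distance. The objective is bounded and $m$-Lipschitz in its second variable, and its mixed differences are $h$-strongly monotone and $L$-Lipschitz, with $L\ell<h$. For variational inequalities these are the usual conditions on the operator. For every tolerance $\varepsilon>\varepsilon_*=m^2\ell^2/(h-L\ell)$, the $\varepsilon$-solution set is nonempty and contractible, satisfies a global error bound, and is Hölder continuous with the exponents of the data. The threshold is exact when $L\ge3h$ and $L\ell\le h/2$, and it is always sharp up to the factor $1-L\ell/h$. Exact solutions can be unstable for every $\ell>0$. We also find the optimal bound for the dimension of the feasible set of a convex problem in $\mathbb R^n$ under Hölder monotonicity of order $1<\beta<2$.

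## 1. Introduction

Vector quasiequilibrium problems cover vector variational inequalities and vector optimization problems whose constraints depend on the unknown. A central question of their stability theory is whether conditions on the data alone make the solution set Hölder continuous in the parameters.

Yen [1] proved Hölder continuity of the solution of a strongly monotone variational inequality. Anh and Khanh [2, 3] treated quasiequilibrium problems with unique solutions. Li and Li [4] reached set-valued solution mappings by linear scalarization, and Hu [5] and Peng [6] carried this method over to state-dependent constraints. Peng assumes that solutions exist, that the constraint map is $\ell_1\cdot\alpha_1$-Hölder in the state, and that the objective is $m_2\cdot\gamma_2$-Hölder in its second variable. Each scalarization $\varphi$ must satisfy
$$h\|x-y\|^\beta\le\varphi(x,y)^-+\varphi(y,x)^-,\qquad t^-:=\max\{-t,0\},\tag{1.1}$$
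and the constants must obey the balance condition
$$\alpha_1\gamma_2=\beta,\qquad h>2m_2\ell_1^{\gamma_2}.\tag{1.2}$$
A Hölder exponent above 1 forces constancy on convex sets, so for state-dependent constraints (1.2) effectively requires $\beta\le1$. This excludes the basic case of a strongly monotone operator with a Lipschitz constraint map. The quantitative results that we know for that case use more structure: Lipschitz dependence of the metric projections or translates of a fixed set [7–9], ordered obstacles [10], or coderivative conditions [11].

Approximate solutions are often more stable than exact ones, as Attouch and Wets [12] showed for convex minimization. Related results for equilibrium problems [13, 14] concern state-independent constraints and typically use concavity in the first variable.

This paper determines the accuracy at which the excluded case is stable. Under hypotheses (H1)–(H4) below and $L\ell<h$, the critical tolerance is
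$$\varepsilon_*=\frac{m^2\ell^2}{h-L\ell}.\tag{1.3}$$

(i) Above $\varepsilon_*$, the approximate solution set is nonempty, contractible and Hölder continuous, with no loss of exponent (Theorem 3.5). Solvability, norm compactness and concavity are not assumed.

(ii) Connectedness and lower semicontinuity can fail at every positive tolerance below $m^2\ell^2/h$. If $L\ge3h$ and $L\ell\le h/2$, they can fail at every positive tolerance below $\varepsilon_*$ (Theorem 3.8).

(iii) For any $\ell>0$, the exact solutions can reproduce the fixed points of an arbitrary Lipschitz self-map of a small Hilbert ball. Hence the equality in (1.2) cannot be dropped. In infinite dimensions even approximate solutions may be absent at tolerances of order $\ell^2$ (Theorem 3.9).

(iv) For convex objectives on $\mathbb R^n$ that vanish on the diagonal, (1.1) with $\beta\le1$ forces the feasible set to have dimension at most one. Theorem 3.10 gives the optimal bound for every $1<\beta<2$.

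Two known ideas enter the proof of (i). One is that a gap function decreases along best-response dynamics; see Hofbauer and Sandholm [15]. The other is Ricceri's construction of a retraction by successive continuous selections [16]. The new ingredient is an implicit step that reduces the gap and restores feasibility at the same time.

Section 2 contains the problem, the hypotheses and the quoted tools. The results are proved in Section 3.

## 2. Preliminaries

Let $X$ be a real reflexive Banach space and $D\subset X$ a closed convex set of diameter $R\in(0,\infty)$. Let $\Lambda$ and $M$ be metric spaces, and write $\mathcal H$ for the Hausdorff distance. Let $Y$ be a normed space, $C\subset Y$ a pointed closed convex cone with dual cone $C^*$, and $0\ne e\in\operatorname{int}C$. Put $[-e,e]=(e-C)\cap(-e+C)$. The set $B_e^*=\{\xi\in C^*:\xi(e)=1\}$ carries the norm topology.

Let $K:D\times\Lambda\rightrightarrows D$, and let $F:D\times X\times M\rightrightarrows Y$ have nonempty bounded values. For $\varepsilon\ge0$, the problem is to find $x\in K(x,\lambda)$ such that
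$$F(x,y,\mu)+\varepsilon e\subset Y\setminus-\operatorname{int}C\qquad\forall y\in K(x,\lambda).\tag{2.1}$$
Its solution set is $S_\varepsilon(\lambda,\mu)$. For $\xi\in B_e^*$, define
$$\varphi_\xi(x,y,\mu)=\inf_{z\in F(x,y,\mu)}\xi(z),\qquad G_\xi(x,\lambda,\mu)=\sup_{y\in K(x,\lambda)}\bigl(-\varphi_\xi(x,y,\mu)\bigr).$$
The gap function is $G=\inf_{\xi}G_\xi$. The set of $\xi$-solutions is
$$S_{\varepsilon,\xi}(\lambda,\mu)=\{x\in D:x\in K(x,\lambda),\ G_\xi(x,\lambda,\mu)\le\varepsilon\}.$$

*Special Cases*

(i) For $\varepsilon=0$, (2.1) is the problem of [6].

(ii) For $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$ and $F(x,y,\mu)=\{\langle A(x,\mu),y-x\rangle\}$, it is the *quasivariational inequality* with operator $A$.

**Definition 2.1.** A set-valued map $\Gamma$ is *$C$-convex* on $D$ if
$$t\Gamma(y)+(1-t)\Gamma(y')\subset\Gamma(ty+(1-t)y')+C\qquad\forall y,y'\in D,\ t\in[0,1].$$

**Definition 2.2.** For $\varphi:D\times X\to\mathbb R$, put
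$$\Delta(x,x';y,y')=\varphi(x',y')-\varphi(x',y)-\varphi(x,y')+\varphi(x,y).$$
We call $\varphi$ *$(h,L)$-strongly cross-monotone*, where $h,L>0$, if for all $x,x'\in D$, $y,y'\in X$ and $\tau\ge0$,
$$|\Delta(x,x';y,y')|\le L\|x'-x\|\,\|y'-y\|,\qquad \Delta\bigl(x,x';y,y+\tau(x'-x)\bigr)\ge h\tau\|x'-x\|^2.$$

**Remark 2.3.** If $\varphi(x,y)=\langle Ax,y-x\rangle+f(y)-f(x)$, then $\Delta=\langle Ax'-Ax,y'-y\rangle$. The definition then says exactly that $A$ is $h$-strongly monotone and $L$-Lipschitz. In general it is a derivative-free form of the monotonicity of $\nabla_x\varphi(x,\cdot)$ used in descent methods [17]. It forces $h\le L$. If $\varphi$ vanishes on the diagonal, it gives $\varphi(x,x')+\varphi(x',x)\le-h\|x-x'\|^2$, and hence (1.1) with $\beta=2$.

Our hypotheses are the following, where $m,\alpha,\gamma>0$ and $\ell,\ell_2,m_1\ge0$.

**(H1)** $K$ has nonempty closed convex values, and
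$$\mathcal H\bigl(K(x,\lambda),K(x',\lambda')\bigr)\le\ell\|x-x'\|+\ell_2d^\alpha(\lambda,\lambda').$$

**(H2)** $F(D\times D\times M)$ is bounded, and for $x,y,y'\in D$ and $\mu,\mu'\in M$,
$$F(x,y,\mu)\subset F(x,y',\mu')+\bigl(m\|y-y'\|+m_1d^\gamma(\mu,\mu')\bigr)[-e,e].$$

**(H3)** $0\in F(x,x,\mu)\subset C$, and $F(x,\cdot,\mu)$ is $C$-convex on $D$.

**(H4)** Every $\varphi_\xi(\cdot,\cdot,\mu)$ is $(h,L)$-strongly cross-monotone.

We use three published results.

**Lemma 2.4** (see [18]). *Let $Q\subset X$ be nonempty, bounded, closed and convex. Let $\psi:Q\times Q\to\mathbb R$ be continuous and convex in its second variable, with $\psi(y,y)=0$ and $\psi(y,y')+\psi(y',y)\le0$. Then $\psi(y,\cdot)\ge0$ on $Q$ for some $y\in Q$.*

**Lemma 2.5** (Michael [19]). *A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.*

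**Lemma 2.6** (Falconer [20]). *For a linear map $T$ of $\mathbb R^n$ with singular values $\sigma_1\ge\dots\ge\sigma_n$ and for $0<s<n$, put $\phi^s(T)=\sigma_1\cdots\sigma_{\lfloor s\rfloor}\sigma_{\lfloor s\rfloor+1}^{s-\lfloor s\rfloor}$. Let $T_1,\dots,T_q$ be invertible with norms less than $1/3$, and suppose that*
$$\lim_{j\to\infty}\Bigl(\sum_{i_1,\dots,i_j}\phi^s(T_{i_1}\cdots T_{i_j})\Bigr)^{1/j}=1.$$
*Then, for almost every $(b_1,\dots,b_q)$, the attractor of the maps $x\mapsto T_ix+b_i$ has Hausdorff dimension $s$.*

## 3. Main Results

Hypotheses (H1)–(H4) are in force up to Remark 3.6. Fix $\varepsilon\ge0$ and define the residuals
$$\Theta_\xi(x,\lambda,\mu)=\max\Bigl\{d\bigl(x,K(x,\lambda)\bigr),\ \frac{G_\xi(x,\lambda,\mu)-\varepsilon}{m}\Bigr\},\qquad\Theta=\inf_{\xi\in B_e^*}\Theta_\xi.$$

**Lemma 3.1.** (a) *The function $\varphi_\xi(x,\cdot,\mu)$ is convex on $D$ and vanishes at $x$. There is a constant $c_F$ such that, for points of $D$,*
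$$\begin{aligned}|\varphi_\xi(x,y,\mu)-\varphi_{\xi'}(x',y',\mu')|\le{}&(m+LR)\|x-x'\|+m\|y-y'\|\\&+m_1d^\gamma(\mu,\mu')+c_F\|\xi-\xi'\|.\end{aligned}\tag{3.1}$$

(b) *$\Theta_\xi(x,\lambda,\mu)$ lies in $[0,R]$, is jointly continuous, and is convex in $\xi$. The function $\Theta$ is continuous.*

(c) *For $x,x'\in D$, $y,y'\in X$ and $\tau\ge0$, the mixed difference of $\varphi_\xi(\cdot,\cdot,\mu)$ satisfies*
$$\Delta(x,x';y,y')\ge h\tau\|x'-x\|^2-L\|x'-x\|\,\|y'-y-\tau(x'-x)\|.\tag{3.2}$$

*Proof.* (a) The first assertion follows from (H3). Since $|\xi|\le1$ on $[-e,e]$, (H2) gives the last three terms of (3.1). The first term comes from the identity
$$\varphi_\xi(x',y,\mu)-\varphi_\xi(x,y,\mu)=\Delta(x,x';x',y)-\varphi_\xi(x,x',\mu).$$

(b) By (a), $G_\xi\le mR$. By (3.1) and (H1), $\Theta_\xi(x,\lambda,\mu)$ is uniformly continuous in all four arguments, so $\Theta$ is continuous too. Finally, $G_\xi$ is a supremum of linear functions of $\xi$.

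(c) With $\hat y=y+\tau(x'-x)$, write $\Delta(x,x';y,y')=\Delta(x,x';y,\hat y)+\Delta(x,x';\hat y,y')$ and apply (H4). □

The next lemma is the usual scalarization argument; compare [4, 6].

**Lemma 3.2.** *$S_\varepsilon(\lambda,\mu)=\bigcup_{\xi\in B_e^*}S_{\varepsilon,\xi}(\lambda,\mu)=\{x\in D:\Theta(x,\lambda,\mu)=0\}$.*

*Proof.* If $x\in S_\varepsilon(\lambda,\mu)$, the convex set $F(x,K(x,\lambda),\mu)+\varepsilon e+C$ misses $-\operatorname{int}C$. Separation gives $\xi\in B_e^*$ with $G_\xi(x,\lambda,\mu)\le\varepsilon$. So the first set lies in the second, which clearly lies in the third.

Let $\Theta(x,\lambda,\mu)=0$, so that $x\in K(x,\lambda)$. Suppose that $z+\varepsilon e\in-\operatorname{int}C$ for some $z\in F(x,K(x,\lambda),\mu)$. Then $z+(\varepsilon+\eta)e\in-C$ for some $\eta>0$. Hence $G_\xi(x,\lambda,\mu)\ge\varepsilon+\eta$ for all $\xi$, a contradiction. □

**Lemma 3.3.** *Fix $x\in D$, $\lambda$, $\mu$, $\xi$, $t\in(0,1)$ and $c\in(1-t)D$. There is exactly one $y\in K(x,\lambda)$ that minimizes $\varphi_\xi(c+ty,\cdot,\mu)$ over $K(x,\lambda)$. The point $N(c)=c+ty\in D$ depends continuously on $(x,\lambda,\mu,\xi,t,c)$, and*
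$$\|N(c)-N(c')\|\le\frac Lh\|c-c'\|.\tag{3.3}$$

*Proof.* Write $\varphi=\varphi_\xi(\cdot,\cdot,\mu)$, and put $\psi(y,y')=\varphi(c+ty,y')-\varphi(c+ty,y)$ on $D\times D$. By (H4),
$$\psi(y,y')+\psi(y',y)=-\Delta(c+ty,c+ty';y,y')\le-ht\|y-y'\|^2.$$
This gives uniqueness, and Lemma 2.4 gives existence.

Let $\tilde y$ and $\tilde\psi$ correspond to a second set of arguments, and let $\delta$ be the Hausdorff distance between the two constraint sets. Both bifunctions are $m$-Lipschitz in the second variable, so $\psi(y,\tilde y)\ge-m\delta$ and $\tilde\psi(\tilde y,y)\ge-m\delta$. Therefore
$$ht\|y-\tilde y\|^2\le2m\delta+\sup_{D\times D}|\psi-\tilde\psi|.$$
Continuity follows from (H1) and (3.1).

Finally, let $N(c)=c+ty$ and $N(c')=c'+ty'$. Adding the two minimality conditions gives $\Delta(N(c),N(c');y,y')\le0$. Then (3.2) with $\tau=1/t$ yields (3.3). □

**Theorem 3.4.** *Assume* (H1)–(H4)*, and let $\ell<k<h/L$ and $\varepsilon>m^2k^2/(h-Lk)$. There are points $P_\xi(x,\lambda,\mu)\in S_{\varepsilon,\xi}(\lambda,\mu)$, depending continuously on $(x,\lambda,\mu,\xi)\in D\times\Lambda\times M\times B_e^*$, such that*
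$$\|P_\xi(x,\lambda,\mu)-x\|\le\frac{\Theta_\xi(x,\lambda,\mu)}{k-\ell}.\tag{3.4}$$

*Proof.* Note that $k<1$. Choose $t_0\in(0,1)$ and $\kappa>0$ with
$$m^2k^2\le\varepsilon\bigl(h(1-t_0)-Lk\bigr),\qquad\kappa R=\min\{t_0,(1-k)/2\}.\tag{3.5}$$
We omit $\lambda$ and $\mu$ from the notation and write $\varphi$ for $\varphi_\xi$. Continuity always refers to $(x,\lambda,\mu,\xi)$.

*Step 1. We construct a continuous map $x\mapsto x^+$ on the open set where $\theta:=\Theta_\xi(x)>0$.*

Put $t=\kappa\theta\in(0,t_0]$. The closure of $\{z\in K(x):\|z-x\|<(1+t/2)\theta\}$ is nonempty and convex, and it is lower semicontinuous in the arguments. Let $z$ be a continuous selection, and put $b=(1-t)(z-x)$. Then
$$\|b\|\le(1-t/2)\theta.\tag{3.6}$$

For $r\ge0$, let $w(r)$ be the point of the segment $[0,b]$ with norm $\min\{r,\|b\|\}$. It is continuous in $(b,r)$ and 1-Lipschitz in $r$. Also $(1-t)x+w(r)\in(1-t)D$. By (3.3), the function
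$$r\longmapsto k\,\bigl\|N\bigl((1-t)x+w(r)\bigr)-x\bigr\|$$
is a contraction of $[0,\infty)$ with constant $kL/h<1$. Its fixed point $r$ is therefore continuous in the arguments. Put
$$w=w(r),\qquad x^+=N\bigl((1-t)x+w\bigr),\qquad u=x^+-x.$$
Then $r=k\|u\|$, and so
$$u=w+t(y-x),\qquad\|w\|\le k\|u\|,\qquad\|b-w\|=\max\{\|b\|-k\|u\|,0\},\tag{3.7}$$
where $y\in K(x)$ minimizes $\varphi(x^+,\cdot)$ over $K(x)$.

*Step 2. We show that*
$$\Theta_\xi(x^+)+(k-\ell)\|x^+-x\|\le\theta-\frac\kappa2\theta^2.\tag{3.8}$$

Consider the gap first. By (3.7), $y-x^+=\frac{1-t}{t}u-\frac1tw$. Hence (3.2) with $\tau=(1-t)/t$ gives
$$\varphi(x^+,y)-\varphi(x,y)+\varphi(x,x^+)=\Delta(x,x^+;x^+,y)\ge\frac{h(1-t)-Lk}{t}\|u\|^2.\tag{3.9}$$
Write $w=s(z-x)$ with $0\le s\le1-t$. Then $x^+=(1-s-t)x+sz+ty$, and convexity gives
$$\varphi(x,x^+)\le s\varphi(x,z)+t\varphi(x,y)\le mk\|u\|+t\varphi(x,y).\tag{3.10}$$
By (H1) and the minimality of $y$, we have $G_\xi(x^+)\le-\varphi(x^+,y)+m\ell\|u\|$. Combine this with (3.9), (3.10) and $-\varphi(x,y)\le G_\xi(x)$:
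$$\begin{aligned}G_\xi(x^+)+m(k-\ell)\|u\|&\le(1-t)G_\xi(x)+2mk\|u\|-\frac{h(1-t)-Lk}{t}\|u\|^2\\&\le(1-t)G_\xi(x)+\frac{t\,m^2k^2}{h(1-t)-Lk}\\&\le(1-t)G_\xi(x)+t\varepsilon.\end{aligned}$$
The last line uses (3.5). Thus
$$\frac{G_\xi(x^+)-\varepsilon}{m}+(k-\ell)\|u\|\le(1-t)\theta.\tag{3.11}$$

Now consider feasibility. The point $(1-t)z+ty$ lies in $K(x)$ and equals $x^++b-w$. So $d(x^+,K(x^+))\le\|b-w\|+\ell\|u\|$. By (3.7) and (3.5), $\|u\|\le tR/(1-k)\le\theta/2$. Together with (3.6) and (3.7), this gives
$$d\bigl(x^+,K(x^+)\bigr)+(k-\ell)\|u\|\le\max\{\|b\|,k\|u\|\}\le(1-t/2)\theta.\tag{3.12}$$
Inequalities (3.11) and (3.12) prove (3.8).

*Step 3. We iterate.*

Put $x^+=x$ where $\Theta_\xi(x)=0$. By (3.8), $\|x^+-x\|\le\Theta_\xi(x)/(k-\ell)$, so the extended map is continuous everywhere. Let $x_0=x$, $x_{n+1}=x_n^+$ and $\theta_n=\Theta_\xi(x_n)$.

As long as $\theta_{n+1}>0$, (3.8) gives $1/\theta_{n+1}\ge1/\theta_n+\kappa/2$. Hence $\theta_n\le2/(\kappa n)$. Summing (3.8) gives
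$$(k-\ell)\sum_{j\ge n}\|x_{j+1}-x_j\|\le\theta_n.$$
So $x_n$ converges uniformly in all the arguments. Its limit $P_\xi(x)$ is continuous, is a zero of $\Theta_\xi$, and satisfies (3.4). □

**Theorem 3.5.** *Assume* (H1)–(H4)*, $L\ell<h$ and $\varepsilon>\varepsilon_*$. Let $k_\varepsilon\in(\ell,h/L)$ be the positive root of $m^2k^2=\varepsilon(h-Lk)$. Then the following hold for all parameter values.*

(i) *$S_\varepsilon(\lambda,\mu)$ is nonempty and closed, and for every $x\in D$,*
$$d\bigl(x,S_\varepsilon(\lambda,\mu)\bigr)\le\frac1{k_\varepsilon-\ell}\max\Bigl\{d\bigl(x,K(x,\lambda)\bigr),\frac{G(x,\lambda,\mu)-\varepsilon}{m}\Bigr\}.$$

(ii) *The solution mapping is Hölder continuous:*
$$\mathcal H\bigl(S_\varepsilon(\lambda,\mu),S_\varepsilon(\lambda',\mu')\bigr)\le\frac{m\ell_2\,d^\alpha(\lambda,\lambda')+m_1\,d^\gamma(\mu,\mu')}{m(k_\varepsilon-\ell)}.$$

(iii) *There is a continuous map $P:D\times\Lambda\times M\to D$ such that $P(\cdot,\lambda,\mu)$ retracts $D$ onto $S_\varepsilon(\lambda,\mu)$. In particular, $S_\varepsilon(\lambda,\mu)$ is contractible, and a continuous selection passes through every point of the graph of $S_\varepsilon$.*

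*Proof.* (i) Theorem 3.4 applies to every $k\in(\ell,k_\varepsilon)$. Use Lemma 3.2, take the infimum over $\xi$ in (3.4), and let $k\uparrow k_\varepsilon$.

(ii) Let $x\in S_\varepsilon(\lambda,\mu)$. Then $d(x,K(x,\lambda'))\le\ell_2d^\alpha(\lambda,\lambda')$. By (3.1) and (H1),
$$G(x,\lambda',\mu')\le\varepsilon+m\ell_2d^\alpha(\lambda,\lambda')+m_1d^\gamma(\mu,\mu').$$
Apply (i) at $(\lambda',\mu')$, and then exchange the two parameter pairs.

(iii) Fix $k\in(\ell,k_\varepsilon)$. The open sets $\{\Theta_\xi<2\Theta\}$, $\xi\in B_e^*$, cover the metric space $\Omega=\{\Theta>0\}\subset D\times\Lambda\times M$. Average the functionals $\xi$ by a subordinate locally finite partition of unity. This gives a continuous map $\hat\xi:\Omega\to B_e^*$, and $\Theta_{\hat\xi}\le2\Theta$ by convexity in $\xi$.

Put $P=P_{\hat\xi}$ on $\Omega$ and $P(x,\lambda,\mu)=x$ elsewhere. Then $P$ is continuous on $\Omega$. It is continuous at the remaining points because $\|P-x\|\le2\Theta/(k-\ell)$. By Lemma 3.2, it is the required retraction. □

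**Remark 3.6.** Theorem 3.5 compares with earlier work as follows.

(i) Unlike [6], it covers $\beta=2$ with state-dependent constraints, and it proves existence. In exchange it uses convexity, (H4) and a positive tolerance.

(ii) For $\ell=0$ it applies to every $\varepsilon>0$, without concavity in the first variable.

(iii) The inequality $L\ell<h$ is the condition known for translates of a fixed set [8, 9]. Here the sets may also change shape.

(iv) If $x,x'\in S_{\varepsilon,\xi}(\lambda,\mu)$, Remark 2.3 and (H1) give $h\|x-x'\|^2\le2\varepsilon+2m\ell\|x-x'\|$. So, for $\varepsilon=2\varepsilon_*$ and small $\ell$, each $S_{\varepsilon,\xi}$ has diameter $O(\ell)$. By Theorem 3.9, the exact solution set can already have a diameter of that order.

**Example 3.7.** Let $Y=\mathbb R^p$, $C=\mathbb R^p_+$, $e=(1,\dots,1)$, and
$$F_i(x,y)=\langle A_ix,y-x\rangle+f_i(y)-f_i(x),\qquad K(x)=\{y\in D:g(x,y)\le0\}.$$
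Let each $A_i$ be $h$-strongly monotone and $L$-Lipschitz, and let each $f_i:X\to\mathbb R$ be convex and Lipschitz on $D$. Then (H2)–(H4) hold.

Let $g$ be convex and lower semicontinuous in $y$ and $\nu$-Lipschitz in $x$. Suppose that for every $x$ there is $y_x\in D$ with $g(x,y_x)\le-\sigma<0$. If $y\in K(x)$ and $s=\min\{1,\nu\|x-x'\|/\sigma\}$, then $y+s(y_{x'}-y)\in K(x')$. So (H1) holds with $\ell=\nu R/\sigma$. Theorem 3.5 therefore applies whenever $L\nu R<h\sigma$, with no smoothness of $g$.

We now show that the threshold is sharp.

**Theorem 3.8.** *Let $m,\ell>0$, $0<h\le L$ and $L\ell<h$. Suppose that either*

(a) *$0<\varepsilon<m^2\ell^2/h$, or*

(b) *$L\ge3h$, $L\ell\le h/2$ and $0<\varepsilon<\varepsilon_*$.*

*Then there is a quasivariational inequality in a normed plane, with one parameter $\mu\in[0,\mu_0]$, that satisfies* (H1)–(H4) *with these constants, and for which $S_\varepsilon(0)$ is disconnected and $S_\varepsilon$ is not lower semicontinuous at $0$. In case* (a) *the plane is Euclidean.*

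*Proof.* Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and pairing, and let $v=(1,0)$.

*Step 1. The mechanism.* Suppose that we have a norm with $|x_1|\le\|x\|$, a unit vector $w$ not parallel to $v$, and a continuous operator $A$ with $Ax=a+Bx$ near $0$, where $B$ is linear. Suppose also that
$$\langle a,v\rangle=0,\qquad\langle a,w\rangle=m'>0,\qquad\omega:=\langle Bv,v-\ell w\rangle>0,\qquad\varepsilon<\frac{m'^2\ell^2}{\omega}.\tag{3.13}$$
Put $r=\varepsilon/(m'\ell)$, so that $r\omega<m'\ell$, and put $q=r(v-\ell w)$. For small $\eta>0$, let $\chi$ be the projection of $\mathbb R$ onto $[-\eta,\eta]$. Define
$$D=[0,q]+[-\eta,\eta]w,\qquad K(x)=\bigl[\ell\chi(x_1)w,\ q-\ell\chi(x_1)w\bigr],\qquad A(x,\mu)=Ax+\mu a.$$
The endpoints of the segment $K(x)$ are $\ell$-Lipschitz, so (H1) holds. Moreover $0\in K(0)$, and the gap there at $\mu=0$ is $-\langle a,q\rangle=\varepsilon$. Hence $0\in S_\varepsilon(0)$.

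A point $x\in K(x)$ near $0$ has the form $x=\tau q+(1-2\tau)\ell x_1w$ with $\tau\ge0$ small. Solving for $x_1$ gives $x=\tau rv+O(\tau^2)$. Testing with the second endpoint of $K(x)$, we get
$$\begin{aligned}G(x,\mu)&\ge\langle Ax+\mu a,\ x-q+\ell x_1w\rangle\\&=\varepsilon+\tau r(m'\ell-r\omega)+O(\tau^2)+\mu\bigl(\varepsilon+O(\tau)\bigr).\end{aligned}$$
Thus $0$ is isolated in $S_\varepsilon(0)$, and a fixed neighborhood of $0$ misses $S_\varepsilon(\mu)$ for all $\mu>0$.

Kakutani's theorem, applied to $x\mapsto\operatorname{argmin}_{K(x)}\langle Ax,\cdot\rangle$, gives an exact solution at $\mu=0$. It differs from $0$, so $S_\varepsilon(0)$ is disconnected.

It remains to realize (3.13) with the prescribed constants.

*Step 2. Case* (a). Take the Euclidean norm, $w=(0,1)$ and $Ax=m'w+hx$, with $m'<m$ close to $m$. Then $\omega=h$, and (3.13) and (H4) hold. Since $hr<m'\ell$,
$$|Aq|^2=m'^2-hr\bigl(2m'\ell-hr(1+\ell^2)\bigr)\le m'^2.$$
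So $|A|\le m'$ on $[0,q]$, and (H2) holds for small $\eta$ and $\mu_0$.

*Step 3. Case* (b). Choose $m'<m$, $h'>h$ and $L'<L$ so close to the given values that
$$\varepsilon<\frac{m'^2\ell^2}{h'-L'\ell},\qquad j:=\sqrt{L'/h'-1}\ge\sqrt{3/2}.$$
Let $w=(1,j)$, and take as unit ball the convex hull of $\pm w$ and the Euclidean unit disc. Then $|x_1|\le\|x\|\le|x|$ and $\|w\|=1$. The dual norm is $\|p\|_*=\max\{|p|,|\langle p,w\rangle|\}$.

Put $J(x_1,x_2)=(-x_2,x_1)$ and $B_c=h'(I+cJ)$ for $|c|\le j$. Then $\langle B_cx,x\rangle\ge h'\|x\|^2$. If each of $x,y$ is $\pm w$ or lies in the disc, then $|\langle B_cx,y\rangle|\le h'|w|^2=L'$. Hence $B_c$ has norm at most $L'$ as a map into the dual.

Since $\int_0^\eta ds/s=\infty$, there is a smooth $c:[0,\infty)\to[-j,j]$ with $c=j$ near $0$, $c=-j$ on $[\eta,\infty)$, and $|sc'(s)|\le\eta$. Define
$$a=(0,m'/j),\qquad Ax=a+B_{c(|x|)}x.$$
The derivative of $A$ is $B_{c(|x|)}+O(\eta)$, uniformly in $x$. So (H4) holds for small $\eta$. Since $B_jv=h'w$, we have $\omega=h'-L'\ell$, and (3.13) holds.

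On $D$, the values of $A$ lie within $O(\eta)$ of the segment joining $a$ to
$$p=a+B_{-j}q=(r\omega,\ m'/j-rh'j).$$
We have $\|a\|_*=m'$. From $r\omega<m'\ell$ and $L'\ell\le\omega$ we get $rh'j^2\le rL'<m'$. Using also $\ell\le1/6$ and $\omega\le h'j^2$, we find
$$|p|^2\le m'^2(\ell^2+j^{-2})\le m'^2,\qquad0\le\langle p,w\rangle=m'+r\omega-rh'j^2\le m'.$$
So $\|p\|_*\le m'$, and (H2) holds for small $\eta$ and $\mu_0$. □

For exact solutions the failure is more severe, even when the operator is a translate of the identity.

**Theorem 3.9.** *Let $H$ be a nonzero Hilbert space, $0<\ell<1$, and $\mathbb B=\{u\in H:|u|\le\ell/2\}$. In the Hilbert space $X=H\oplus\mathbb R$, let $D=\mathbb B\times[-1,1]$ and $A(u,z)=(u,1+z)$, so that one may take $h=L=1$ and $m=3$. For every Lipschitz map $U:\mathbb B\times\Lambda\to\mathbb B$ there is a map $K$ satisfying* (H1)*, with this $\ell$ and $\alpha=1$, such that*
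$$S_0(\lambda)=\{(u,0):U(u,\lambda)=u\}.\tag{3.14}$$
*Moreover:*

(i) *Every closed set $Z\subset\mathbb B\times\Lambda$ containing $\{0\}\times\Lambda$ occurs as $\{(u,\lambda):(u,0)\in S_0(\lambda)\}$.*

(ii) *If $\dim H=\infty$, there is $c>0$, independent of $\ell$, such that $K$ can be chosen with $S_\varepsilon=\emptyset$ for all $\varepsilon<c\ell^2$.*

*Proof.* For $u,s\in\mathbb B$, define
$$g(u,s,\lambda)=\sup_{v\in\mathbb B}\bigl\{\langle U(v,\lambda),v-s\rangle-\ell|u-v|\bigr\},$$
$$K\bigl((u,z),\lambda\bigr)=\{(s,t)\in D:t\ge g(u,s,\lambda)\}.$$
The function $g$ is convex and continuous in $s$, $\ell$-Lipschitz in $u$ and Lipschitz in $\lambda$, and $|g|\le1/2$. So (H1) holds.

Omit $\lambda$, and let $\nu\ge1$ be a Lipschitz constant of $U$. The expression in braces is at most
$$\langle Uu,u-s\rangle+\bigl(\nu|u-s|-\ell/2\bigr)|u-v|.$$
Taking $v=u$ for the lower bound, we obtain
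$$g(u,s)\ge\langle Uu,u-s\rangle,\quad\text{with equality if }|u-s|\le\ell/(2\nu).\tag{3.15}$$
In particular, $(u,z)\in D$ is feasible exactly when $z\ge0$. For such a point, test with $s=u+(Uu-u)/(2\nu)$ and $t=g(u,s)$:
$$G(u,z)\ge\langle u,u-s\rangle+(1+z)(z-t)=\frac{|Uu-u|^2}{2\nu}+z(1+z-t).\tag{3.16}$$
Since $1+z-t\ge1/2$, an exact solution has $z=0$ and $Uu=u$. Conversely, if $Uu=u$, then (3.15) gives $\langle u,u-s\rangle-t\le0$ on $K(u,0)$. This proves (3.14).

For (i), take $U(u,\lambda)=\bigl(1-\min\{1,d((u,\lambda),Z)\}\bigr)u$.

For (ii), we use the theorem of Benyamini and Sternfeld [21]: the unit ball of an infinite-dimensional normed space has a Lipschitz self-map $U_0$ with $\inf_u|U_0u-u|>0$. Rescale $U_0$ to $\mathbb B$. Its Lipschitz constant is unchanged, and its displacement is multiplied by $\ell/2$. Now apply (3.16). □

For $\ell<1/6$, the problems in (i) are solvable and satisfy (1.1) and the inequality in (1.2). Only the equality in (1.2) fails, yet $S_0$ need not be lower semicontinuous. The last theorem shows how restrictive that equality is.

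**Theorem 3.10.** *Let $n\ge2$ and $E\subset\mathbb R^n$. Let $\varphi:E\times\mathbb R^n\to\mathbb R$ be convex in its second variable, vanish on the diagonal, and satisfy* (1.1) *on $E$ for some $h>0$. If $1<\beta<2$, then*
$$\dim_HE\le1+(\beta-1)\min\Bigl\{n,\frac{2(n-1)}\beta\Bigr\},\tag{3.17}$$
*and the right side is the supremum of $\dim_HE$ over all such pairs $(E,\varphi)$. If $0<\beta\le1$, then $\dim_HE\le1$.*

*Proof.* Let $1<\beta<2$, and put $\sigma=\beta+(n-1)(\beta-1)$. The right side of (3.17) equals $f(\sigma)$, where
$$f(s)=\min\{s,\ n-1+(s-n+1)/\beta\}.$$

*Step 1. The upper bound.* Choose a subgradient of $\varphi(x,\cdot)$ at $x$, and write it as $a(x)\nu(x)$ with $a(x)\ge0$ and $|\nu(x)|=1$. By countable stability of $\dim_H$, we may assume that $E$ is bounded and $a\le a_0$. Then (1.1) gives
$$h|x-y|^\beta\le a_0\bigl(|\langle\nu(x),x-y\rangle|+|\langle\nu(y),x-y\rangle|\bigr).$$

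For small $r$, cover the unit sphere by $O(r^{-(n-1)(\beta-1)})$ caps of radius $r^{\beta-1}$. For each cap, cover $E$ by $O(r^{-\beta})$ slabs of width $r^\beta$ orthogonal to the center of the cap. Classify $x\in E$ by a cap containing $\nu(x)$ and a corresponding slab containing $x$. There are $O(r^{-\sigma})$ classes.

Two points of one class satisfy $h|x-y|^\beta\le2a_0(r^\beta+r^{\beta-1}|x-y|)$, so $|x-y|=O(r)$. Hence $\dim_HE\le\sigma$. Each class also lies in a slab, so it is covered by $O(r^{-(n-1)(\beta-1)})$ balls of radius $r^\beta$. This gives the other bound in (3.17).

If $\beta\le1$, then (1.1) holds on bounded sets with every larger exponent. Letting that exponent decrease to 1 gives $\dim_HE\le1$.

*Step 2. A family of examples.* For $\zeta=(s,t,p)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R^{n-1}$, put
$$\psi(\zeta,\zeta')=t'-t+\langle p,s'-s\rangle,\qquad Q=\{\zeta:|s|,|t|,|p|\le1\}.$$
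For small $\rho>0$, consider the maps
$$g(s,t,p)=\bigl(s_0+\rho s,\ \ t_0-\rho\langle p_0,s\rangle+\rho^\beta t,\ \ p_0+\rho^{\beta-1}p\bigr).\tag{3.18}$$
Every such map satisfies $\psi(g\zeta,g\zeta')=\rho^\beta\psi(\zeta,\zeta')$. Take all those with
$$s_0=p_0\in4\rho^{\beta-1}\mathbb Z^{n-1},\qquad t_0\in5\rho^\beta\mathbb Z,\qquad|p_0|,|t_0|\le1/2.$$
They are contractions that send $Q$ into its interior. Their number is $\rho^{-\sigma_\rho}$, where $\sigma_\rho\to\sigma$ as $\rho\to0$.

Let $\zeta$ and $\zeta'$ lie in the images of $Q$ under two different maps. We claim that
$$\min\{\psi(\zeta,\zeta'),\psi(\zeta',\zeta)\}<0.\tag{3.19}$$
If $p_0=p_0'$, then $\psi(\zeta,\zeta')$ is within $4\rho^\beta$ of $t_0'-t_0$, and similarly in the other order. The claim follows from $|t_0'-t_0|\ge5\rho^\beta$. If $p_0\ne p_0'$, then both $p-p'$ and $s-s'$ make an angle of at most $\pi/6$ with $p_0-p_0'$. Hence $\psi(\zeta,\zeta')+\psi(\zeta',\zeta)=-\langle p-p',s-s'\rangle<0$.

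By compactness, the minimum in (3.19) is at most $-c$ for some $c>0$. This persists, as does the invariance of $Q$, under small perturbations of the translations $(s_0,t_0)$.

Let $Z$ be the attractor of a perturbed system, and let $E$ be its projection to the coordinates $x=(s,t)$. A composition of $j$ maps has the form (3.18), with $\rho^j$ in place of $\rho$ and $|p_0|\le1$. Suppose that the addresses of $\zeta,\zeta'\in Z$ agree in exactly $j$ initial places. Then the minimum in (3.19) is at most $-c\rho^{\beta j}$, while $|x-x'|=O(\rho^j)$. In particular $x\ne x'$, so $p$ is a function of $x\in E$. It follows that $\varphi(x,y)=\langle(p(x),1),y-x\rangle$ satisfies (1.1) on $E$.

*Step 3. Their dimension.* The set $E$ is the attractor of the affine maps given by the first two components of (3.18). For small $\rho$, their linear parts have norms below $1/3$. The singular values of a $j$-fold product are comparable to $\rho^j$ ($n-1$ times) and $\rho^{\beta j}$, uniformly in $j$. By Lemma 2.6, $\dim_HE=f(\sigma_\rho)$ for almost every small perturbation. Let $\rho\to0$. □

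**Remark 3.11.** The bound (3.17) is less than $n$. So, for convex objectives, $\beta=2$ is the smallest order compatible with a feasible set that has interior in dimension $n\ge2$. This is the order treated by Theorem 3.5. We have not determined the behavior at $\varepsilon=\varepsilon_*$, the exact threshold outside the range of Theorem 3.8(b), or the best constant in Theorem 3.9(ii).
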